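\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Solving variational inequalities in UMD spaces without a prox-function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variational inequalities in UMD spaces}
\institute{}
\maketitle

\begin{abstract}
The estimates for Mirror Prox and its restarted version are proportional to the size $\Omega$ of a strongly convex prox-function, which is a power of the dimension in the $\ell_s$ and Schatten norms with $s>2$. We show that for affine operators $\Omega$ can be replaced, in every norm, by the square of the UMD (unconditional martingale differences) constant. For the norms above, this constant is at most logarithmic in the dimension. For all sufficiently smooth monotone operators in a UMD space we obtain, from operator values alone, the dimension-free rate $1/N$ up to logarithms, and a linear rate under strong monotonicity. Conversely, deterministic methods solve bilinear games between $\ell_2$-sums of a space and of its dual at the dimension-free rate $1/N$ only if the space is UMD.
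\end{abstract}

\section*{Introduction}

The restarted Mirror Prox method \cite{GMP} solves a variational inequality with an $L$-Lipschitz, $\mu$-strongly monotone operator in $O\big(\frac{L\Omega}{\mu}\log\frac{R_0^2}{\varepsilon}\big)$ iterations. Titov \cite{Titov} studied the same scheme, with the same estimate, under relative assumptions. Here $\Omega/2$ bounds a 1-strongly convex prox-function on the unit ball. This factor also enters the rate $L\Omega R^2/N$ for monotone operators \cite{Nem04}. In $\ell_s^n$ with $s>2$ every prox-function has $\Omega\geq n^{1-2/s}$ \cite{AGJ}. The difficulty is real: for convex functions with a Lipschitz gradient, the best dimension-free rate in $\ell_s$ is $N^{-1-2/s}$ rather than $N^{-2}$ \cite{GN}.

Relative smoothness \cite{Inex,CST} and area convexity \cite{Sherman,JT} avoid $\Omega$ when a prox-function adapted to the operator is known. For box-simplex and box-spectraplex games such functions are built from the matrices of the game. Adaptive methods \cite{ENV} can learn a diagonal one. We ask when $\Omega$ can be avoided if the norm is arbitrary and the operator is a black box. The answer is given by the UMD constant $\beta$ of the norm.

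\begin{itemize}
\item For affine operators we obtain the rate $L\beta^2R^2/N$ and the complexity $O\big(\frac{L\beta^2}{\mu}\log\frac{R_0^2}{\varepsilon}\big)$. In particular, every bilinear game between two $\ell_s$ or Schatten balls, including the spectral and nuclear ones, is solved at the rate $O(L\log^2 n/N)$ using products with its operator only.
\item For polynomial operators, and for all operators with sufficiently many bounded derivatives, the rate in any UMD space is $1/N$ up to logarithms of $N$. Under strong monotonicity the nonlinearity costs only an additive term independent of $\varepsilon$ (Theorems~\ref{th:main} and~\ref{th:restart}). For minimization the rate is $1/N^2$ up to logarithms (Theorem~\ref{th:acc}).
\item The UMD property is necessary for the rate $1/N$ in bilinear games (Theorem~\ref{th:conv}), and the factor $\beta^2$ in the linear rate cannot be improved (Theorem~\ref{th:sharp}).
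\end{itemize}

All estimates count oracle calls of deterministic methods. Our update rule is fixed before the operator is seen, but it comes from a minimax theorem, and we do not claim that it is cheap to compute.

The closest earlier work we know is that of Foster, Rakhlin and Sridharan \cite{ZigZag}. They related the UMD property to regret bounds given by Rademacher averages of the gradients. The corresponding link between prox-functions and martingale type is in \cite{SST}. Fast rates also require a negative term that measures the movement of the iterates, as in \cite{RS,SALS}. We obtain such a term for Rademacher averages, by stating relative smoothness for whole paths instead of triples of points. The passage to a Bayesian problem by minimax duality is a known device \cite{AABR,BDKP}. For nonlinear operators we combine the Rademacher--Menshov dyadic decomposition with the re-expansion of Taylor polynomials used for rough paths \cite{Lyons}.

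Let $(E,\|\cdot\|)$ be a finite-dimensional normed space with dual $(E^*,\|\cdot\|_*)$. Let $Q\subset E$ be a convex compact set with more than one point, let $x_0\in Q$, and let $\|x-x_0\|\leq R$ on $Q$. We write $C$ for absolute constants and $C_r$ for constants depending only on $r$. The operator $g$ maps a neighbourhood of $Q$ to $E^*$ and has the following properties.

\begin{enumerate}
\item Monotonicity with a constant $\mu\geq0$:
\begin{equation}\label{eq:mon}
\langle g(x)-g(y),x-y\rangle\geq\mu\|x-y\|^2,\qquad x,y\in Q.
\end{equation}
\item Smoothness of order $r\geq2$: $g\in C^r$, and for $x\in Q$ and $j=1,\dots,r$
\begin{equation}\label{eq:smooth}
|\langle D^jg(x)[u_1,\dots,u_j],v\rangle|\leq L_j\|u_1\|\cdots\|u_j\|\,\|v\|.
\end{equation}
\end{enumerate}
The constants are known. The oracle returns $g(x)$ and no derivatives.

\begin{definition}[Minty gap]
Put $\Gap(x)=\max_{u\in Q}\langle g(u),x-u\rangle$. A point $x_*\in Q$ solves the variational inequality if $\Gap(x_*)=0$.
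\end{definition}

All probability spaces below are finite. Let $\theta_1,\theta_2,\dots$ be independent uniform signs. For a finite family $x=(x_k)$ in $E$ put
$$
\rho_p(x)=\Big(\Ex_\theta\Big\|\sum_k\theta_kx_k\Big\|^p\Big)^{1/p}.
$$
By convexity, $\rho_p$ does not increase when the $x_k$ are multiplied by numbers from $[-1,1]$.

\begin{definition}[UMD and cotype constants]
For $1<p<\infty$, let $\beta_p=\beta_p(E)$ be the least constant such that
$$
\Ex\Big\|\sum_k\eta_kd_k\Big\|^p\leq\beta_p^p\,\Ex\Big\|\sum_kd_k\Big\|^p
$$
for all $E$-valued martingale difference sequences $(d_k)$ and all non-random $\eta_k\in[-1,1]$. For $p\geq2$, let $c_p=c_p(E)$ be the least constant such that $\sum_k\|x_k\|^p\leq c_p^p\,\rho_p(x)^p$ for all finite families $x$.
\end{definition}

It makes no difference whether we require $\Ex d_1=0$, since all $d_k$ may be multiplied by one independent sign. A Banach space is called UMD if $\beta_2$ is bounded over its finite-dimensional subspaces. Denote by $\mathcal S_s^n$ the $n\times n$ matrices with the Schatten $s$-norm. We use the following known facts.

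\begin{itemize}
\item[(F1)] We have $\beta_2(E^*)=\beta_2(E)$, and $\beta_2=1$ in a Euclidean space. The constant $\beta_2$ of an $\ell_2$-sum is the largest of those of the summands. Also $\beta_2\leq C\beta_p$ and $\beta_p\leq C_p\beta_2$ \cite[Section 4.2]{HNVW}.
\item[(F2)] We have $\beta_s(\ell_s^n)\leq\beta_s(\mathcal S_s^n)\leq C\max\{s,\frac{s}{s-1}\}$ \cite{Rand}. Comparing norms with nearby exponents and using (F1), we get $\beta_2\leq C\log(2n)$ in these spaces for all $1\leq s\leq\infty$.
\item[(F3)] In a UMD space, $c_p$ is finite for all large $p$ \cite[Chapter 7]{HNVW}. In $\ell_s^n$ and $\mathcal S_s^n$ we have $c_p=1$ for $p\geq s\geq2$, by the Clarkson--McCarthy inequality \cite{McC}.
\end{itemize}

Our estimates are expressed through one quantity $K(N,R)$. If $g$ is affine, we take $p=2$, call every $N\geq1$ admissible, and put
\begin{equation}\label{eq:Kaff}
K(N,R)=L_1\beta_2^2R^2 .
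\end{equation}
In the general case we take $p=r+1$, call $N=2^m-1$ admissible for $m\geq1$, and put
\begin{equation}\label{eq:K}
K(N,R)=\sum_{j=1}^rb_j(\beta_pR)^{j+1},\qquad b_j=\frac{\bar L_j\,m^{j-1}}{(j-1)!},
\end{equation}
where $\bar L_j=L_j$ for $j<r$ and $\bar L_r=c_p^pL_r$. From now on $\rho=\rho_p$.

\section*{Method for monotone operators}

For a path $w=(w_1,w_2,\dots)$ put $w_0=x_0$ and $\Delta w_k=w_k-w_{k-1}$.

\begin{definition}[Path prox-setup]
A path prox-setup of length $N$ and size $K$ is a pair of nonnegative functions, $\Psi$ on $Q^N$ and $\Phi$ on $E^N$, such that $\Psi$ is convex and continuous and
\begin{equation}\label{eq:size}
\Ex\big[\Psi(w_1,\dots,w_N)+\Phi(w_1-w_2,\dots,w_N-w_{N+1})\big]\leq K
\end{equation}
for every $Q$-valued martingale $w_1,\dots,w_{N+1}$.
\end{definition}

The usual relative smoothness condition bounds a single product $\langle g(y)-g(z),x-z\rangle$ by two Bregman distances. We will only need the bound
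\begin{equation}\label{eq:rel}
\sum_{k=1}^N\langle g(w_k)-g(w_{k-1}),v_k\rangle\leq\Psi(w)+\Phi(v),\qquad w\in Q^N,\ v\in E^N.
\end{equation}
The next lemma provides the replacement for the prox-mapping.

\begin{lemma}\label{lem:rule}
For every path prox-setup of size $K$ there are maps $W_1,\dots,W_N$ with values in $Q$ and the following property. For all $h_1,g_1,\dots,h_N,g_N\in E^*$ and $u\in Q$, the points $w_k=W_k(h_1,g_1,\dots,h_{k-1},g_{k-1},h_k)$ satisfy
\begin{equation}\label{eq:regret}
\sum_{k=1}^N\langle g_k,w_k-u\rangle\leq K-\Psi(w)+\Gamma,
\end{equation}
where
$$
\Gamma=\sup_{v\in(Q-Q)^N}\Big\{\sum_{k=1}^N\langle g_k-h_k,v_k\rangle-\Phi(v)\Big\}.
$$
\end{lemma}

\begin{proof}
The set of all rules $W=(W_1,\dots,W_N)$ is a product of copies of $Q$. It is therefore convex, and compact in the product topology. Call $\sigma=(h_1,g_1,\dots,h_N,g_N,u)$ a scenario, and let $\ell_\sigma(W)$ be the left side of \eqref{eq:regret} minus the right side. The number $\Gamma$ is finite and does not depend on $W$. So $\ell_\sigma$ is a continuous convex function of finitely many coordinates of $W$.

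By compactness, it suffices to make $\ell_\sigma(W)\leq0$ for all $\sigma$ in a given finite set. By the minimax theorem, it then suffices to find, for each probability distribution on this set, a rule with $\Ex\,\ell_\sigma(W)\leq0$.

Let $\mathcal F_k$ be generated by $h_1,g_1,\dots,g_{k-1},h_k$. Take the rule $w_k=\Ex[u\,|\,\mathcal F_k]\in Q$, defined arbitrarily on histories of probability zero, and put $w_{N+1}=u$. Then $w_1,\dots,w_{N+1}$ is a martingale. Since $g_k$ is known at time $k+1$ and $h_k$ at time $k$,
$$
\Ex\langle g_k,w_k-u\rangle=\Ex\langle g_k,w_k-w_{k+1}\rangle=\Ex\langle g_k-h_k,w_k-w_{k+1}\rangle .
$$
With $v_k=w_k-w_{k+1}$, the sum of these terms is at most $\Ex[\Gamma+\Phi(v)]$. Hence $\Ex\,\ell_\sigma(W)\leq\Ex[\Psi(w)+\Phi(v)]-K\leq0$ by \eqref{eq:size}. \qed
\end{proof}

\begin{algorithm}[h!]
\caption{Path Prox ({\tt PP})}
\label{alg:PP}
\begin{algorithmic}[1]
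\REQUIRE $Q$, $x_0$, $N$, a path prox-setup with the maps $W_k$ of Lemma~\ref{lem:rule}.
\STATE Set $w_0=x_0$.
\FOR{$k=1,\dots,N$}
\STATE Call the oracle and set $h_k=g_{k-1}=g(w_{k-1})$.
\STATE Set $w_k=W_k(h_1,g_1,\dots,h_{k-1},g_{k-1},h_k)$.
\ENDFOR
\ENSURE $\widehat w=\frac1N\sum_{k=1}^Nw_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every admissible $N$ there is a path prox-setup, depending on $g$ only through the constants $L_j$, with which Algorithm~\ref{alg:PP} makes $N$ oracle calls and guarantees
\begin{equation}\label{eq:main}
\Gap(\widehat w)\leq\max_{u\in Q}\frac1N\sum_{k=1}^N\langle g(w_k),w_k-u\rangle\leq\frac{K(N,R)}{N}.
\end{equation}
For affine $g$ the point $x_0$ need not belong to $Q$.
\end{theorem}

The main step is to show that the Jacobians along a path act on Rademacher sums almost as a single linear operator does.

Let $N=2^m-1$ and $y_0,\dots,y_N\in Q$. A block of level $l\in\{0,\dots,m\}$ is a set $I=\{i2^l,\dots,(i+1)2^l-1\}\subset\{0,\dots,N\}$. Put $y_I=y_{\min I}$. For $l<m$, let $\hat I$ be the block of level $l+1$ containing $I$, and put
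$$
a_I=y_I-y_{\hat I},\qquad M_l=\rho\big((a_I)_{|I|=2^l}\big),\qquad M(y)=\sum_{l=0}^{m-1}M_l .
$$

\begin{lemma}\label{lem:jac}
Let \eqref{eq:smooth} hold and $p=r+1$. Then for all $z_k,v_k\in E$
$$
\Big|\sum_{k=0}^N\langle Dg(y_k)z_k,v_k\rangle\Big|\leq\rho(z)\rho(v)\sum_{j=1}^r\frac{\bar L_j\,M(y)^{j-1}}{(j-1)!}.
$$
\end{lemma}

\begin{proof}
For a block $I$ write $\rho_I(z)=\rho((z_k)_{k\in I})$. Let $M_l(I)$ be defined as $M_l$, but using only the blocks contained in $I$, and let $M_I=\sum_{2^l<|I|}M_l(I)$.

\emph{Step 1: one multilinear form.} Let $\Lambda$ be a $(j+2)$-linear form on $E$ with $j+2\leq p$. We claim that
\begin{equation}\label{eq:poly}
\Big|\sum_{k\in I}\Lambda[y_k-y_I,\dots,y_k-y_I,z_k,v_k]\Big|\leq\|\Lambda\|\,M_I^j\,\rho_I(z)\rho_I(v).
\end{equation}
Let $I_l(k)$ be the block of level $l$ containing $k$. Then $y_k-y_I=\sum_{2^l<|I|}a_{I_l(k)}$. Substitute this into the first $j$ arguments, expand, and fix the levels $l_1,\dots,l_j$. Take independent signs $\theta_k$ and $\theta^i_J$, $i=1,\dots,j$, and put
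$$
Y_i=\sum_{J\subset I,\ |J|=2^{l_i}}\theta^i_Ja_J,\qquad \theta_k'=\theta_k\prod_{i=1}^j\theta^i_{I_{l_i}(k)} .
$$
A product of signs has nonzero mean only if each sign occurs in it an even number of times. Therefore
$$
\sum_{k\in I}\Lambda[a_{I_{l_1}(k)},\dots,a_{I_{l_j}(k)},z_k,v_k]
=\Ex\,\Lambda\Big[Y_1,\dots,Y_j,\sum_{k\in I}\theta_kz_k,\sum_{k\in I}\theta'_kv_k\Big].
$$
The $\theta_k'$ are again independent uniform signs. By H\"older's inequality, the right side is at most $\|\Lambda\|M_{l_1}(I)\cdots M_{l_j}(I)\rho_I(z)\rho_I(v)$ in absolute value. Summing over $l_1,\dots,l_j$ gives \eqref{eq:poly}.

\emph{Step 2: Taylor polynomials.} Let $T_x$ be the Taylor polynomial of $Dg$ of degree $r-2$ at $x$. Since $T_x(x)=Dg(x)$, telescoping over the blocks containing $k$ gives
\begin{equation}\label{eq:tel}
Dg(y_k)=T_{y_0}(y_k)+\sum_{I\ni k,\ |I|<2^m}(T_{y_I}-T_{y_{\hat I}})(y_k).
\end{equation}
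By \eqref{eq:poly} for the block of level $m$, the first term contributes at most
$$
\rho(z)\rho(v)\sum_{j=1}^{r-1}\frac{L_jM(y)^{j-1}}{(j-1)!}.
$$

Next, expand the polynomial $T_{y_I}-T_{y_{\hat I}}$ around $y_I$. Its $j$-th derivative at $y_I$ is the remainder in the Taylor formula of degree $r-2-j$ for $D^{j+1}g$ between $y_{\hat I}$ and $y_I$. This remainder has norm at most $L_r\|a_I\|^{r-1-j}/(r-1-j)!$. By \eqref{eq:poly}, the blocks of level $l$ in \eqref{eq:tel} contribute at most
\begin{equation}\label{eq:level}
\sum_{j=0}^{r-2}\frac{L_r}{j!\,(r-1-j)!}\sum_{|I|=2^l}\|a_I\|^{r-1-j}M_I^j\,\rho_I(z)\rho_I(v).
\end{equation}

\emph{Step 3: summation over blocks.} Apply the definition of $c_p$ to the vectors $\sum_{k\in I}\theta_kz_k$, $|I|=2^l$, and average over $\theta$. This gives $\big(\sum_I\rho_I(z)^p\big)^{1/p}\leq c_p\rho(z)$, and likewise for $v$. Put $\Sigma_l=M_0+\dots+M_{l-1}$. The same argument and Minkowski's inequality give
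$$
\Big(\sum_{|I|=2^l}M_I^p\Big)^{1/p}\leq c_p\Sigma_l,\qquad\Big(\sum_{|I|=2^l}\|a_I\|^p\Big)^{1/p}\leq c_pM_l .
$$
Each term of the inner sum in \eqref{eq:level} is a product of exactly $r+1=p$ factors. By H\"older's inequality and the binomial formula, \eqref{eq:level} is at most
$$
c_p^pL_r\,\rho(z)\rho(v)\sum_{j=0}^{r-2}\frac{M_l^{r-1-j}\Sigma_l^j}{j!\,(r-1-j)!}
=\bar L_r\,\rho(z)\rho(v)\,\frac{\Sigma_{l+1}^{r-1}-\Sigma_l^{r-1}}{(r-1)!}.
$$
Since $\Sigma_0=0$ and $\Sigma_m=M(y)$, summing over $l$ gives the term $j=r$ of the lemma. \qed
\end{proof}

We now construct the setup, in a form that will also serve for acceleration.

\begin{lemma}\label{lem:setup}
Let $N$ be admissible and $\gamma_1,\dots,\gamma_N\in[0,1]$. For $t\in[0,1]$ let
$$
y_k^t=x_0+\sum_{i=1}^k\lambda_{ki}(t)\Delta w_i,\qquad 0\leq\lambda_{ii}\leq\lambda_{i+1,i}\leq\dots\leq\lambda_{Ni}\leq1 .
$$
Assume that the coefficients are continuous in $t$ and that $y^t_k\in Q$ for all $w\in Q^N$. Then there is a path prox-setup of size $K(N,R)$, depending on $g$ only through the $L_j$, such that
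\begin{equation}\label{eq:setup}
\sum_{k=1}^N\gamma_k\int_0^1\langle Dg(y_k^t)\Delta w_k,v_k\rangle\,dt\leq\Psi(w)+\Phi(v),\qquad w\in Q^N,\ v\in E^N.
\end{equation}
For affine $g$ the points $x_0$ and $y_k^t$ need not belong to $Q$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_{N+1}$ be a $Q$-valued martingale. For non-random $\eta_k\in[-1,1]$,
\begin{equation}\label{eq:transform}
\Ex\Big\|\sum_{k=1}^{N+1}\eta_k\Delta w_k\Big\|^p\leq\beta_p^p\,\Ex\|w_{N+1}-x_0\|^p\leq(\beta_pR)^p .
\end{equation}
Put $\Delta w=(\Delta w_k)_{k\leq N}$ and $v=(w_k-w_{k+1})_{k\leq N}$. Averaging \eqref{eq:transform} over signs shows that $\Ex\rho(\Delta w)^p$ and $\Ex\rho(v)^p$ are at most $(\beta_pR)^p$.

Suppose first that $g$ is affine with linear part $A$. The left side of \eqref{eq:setup} equals
$$
\Ex_\theta\Big\langle A\sum_k\theta_k\gamma_k\Delta w_k,\sum_k\theta_kv_k\Big\rangle\leq L_1\rho(\Delta w)\rho(v).
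$$
So we may take $\Psi=\frac{L_1}2\rho(\Delta w)^2$ and $\Phi=\frac{L_1}2\rho(v)^2$.

In the general case put $\bar M_t=M(y^t)/m$. This is a nonnegative convex function of $w$. Apply Lemma~\ref{lem:jac} with $z_k=\gamma_k\Delta w_k$ and $z_0=v_0=0$. The left side of \eqref{eq:setup} is then at most
$$
\sum_{j=1}^rb_j\,\rho(v)\rho(\Delta w)\int_0^1\bar M_t^{j-1}dt .
$$
By the inequality of arithmetic and geometric means, \eqref{eq:setup} holds with
\begin{align*}
\Phi(v)&=\sum_{j=1}^r\frac{b_j}{j+1}\rho(v)^{j+1},\\
\Psi(w)&=\sum_{j=1}^r\frac{b_j}{j+1}\Big(\rho(\Delta w)^{j+1}+(j-1)\int_0^1\bar M_t^{j+1}dt\Big).
\end{align*}
The function $\Psi$ is convex and continuous. All exponents $j+1$ are at most $p$, so the size is at most $K(N,R)$ once we show that $\Ex\bar M_t^p\leq(\beta_pR)^p$ for martingales.

Fix a level $l$ and signs $\theta_I$. The nonzero vectors $a_I$ of this level are increments of $y^t$ over non-overlapping time intervals. Hence, for some non-random $\eta_k\in\{0,\pm1\}$,
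$$
\sum_{|I|=2^l}\theta_Ia_I=\sum_k\eta_k(y^t_k-y^t_{k-1})=\sum_i\Big(\sum_{k\geq i}\eta_k(\lambda_{ki}-\lambda_{k-1,i})\Big)\Delta w_i,
$$
where $\lambda_{i-1,i}=0$. The coefficients in parentheses lie in $[-1,1]$, because $\lambda_{ki}$ increases in $k$ within $[0,1]$. So \eqref{eq:transform} gives $\Ex M_l^p\leq(\beta_pR)^p$. By convexity the same bound holds for the average $\bar M_t$ of the $M_l$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:setup} with $\gamma_k=1$ and $y_k^t=w_{k-1}+t\Delta w_k$. Then \eqref{eq:setup} becomes \eqref{eq:rel}. For $g_k=g(w_k)$ and $h_k=g(w_{k-1})$, inequality \eqref{eq:rel} implies $\Gamma\leq\Psi(w)$. So \eqref{eq:regret} gives the second inequality in \eqref{eq:main}. The first follows from monotonicity. \qed
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item For every UMD space there is $r$ such that, on all its finite-dimensional subspaces, monotone operators satisfying \eqref{eq:smooth} admit
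$$
\Gap(\widehat w)=O\Big(\frac1N\sum_{j=1}^rL_jR^{j+1}\log^{j-1}(N+1)\Big),
$$
with a constant independent of the dimension. In $\ell_s^n$ and $\mathcal S_s^n$ with $2<s<\infty$ one can take $r=\lceil s\rceil-1$, and the constant depends only on $s$.
\item For monotone polynomial operators of degree $q$, the same estimate holds in every space with $r=q$ and the constant $C_q\beta_2^{q+1}$. In $\ell_s^n$ and $\mathcal S_s^n$, $1\leq s\leq\infty$, this constant is at most $C_q\log^{q+1}(2n)$.
\item Consider the game
$$
\min_{x\in P}\max_{y\in P'}\{\langle y,Ax\rangle+\langle a,x\rangle+\langle b,y\rangle\},
$$
where $P$ and $P'$ are convex compact subsets of the unit balls of $E_1$ and $E_2$, and $|\langle y,Ax\rangle|\leq L\|x\|\|y\|$. After $N$ products with $A$ and with $A^\top$, the duality gap is at most $2L\max\{\beta_2(E_1),\beta_2(E_2)\}^2/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
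Use Theorem~\ref{th:main} and (F1)--(F3). In part 2, take smoothness of order $q+1$ with $L_{q+1}=0$. In part 3, take the $\ell_2$-sum of $E_1$ and $E_2$, the point $x_0=0$ and $g(x,y)=(A^\top y+a,-Ax-b)$. Then $R^2=2$ and $L_1=L$, and the Minty gap equals the duality gap. \qed
\end{proof}

For example, take a box-spectraplex game with symmetric matrices $A_1,\dots,A_n$. The method of \cite{JT} needs the matrices $|A_i|$, and its rate is proportional to $\|\sum_i|A_i|\|$. The authors ask whether access to the $|A_i|$ can be avoided. Part 3 shows that, in terms of oracle calls, it can. It also replaces their constant by $L=\max_{\|x\|_\infty\leq1}\|\sum_ix_iA_i\|$, at a polylogarithmic cost. This $L$ is never larger, and for $A_i=e_0e_i^\top+e_ie_0^\top$ it equals $\sqrt n$ instead of $n$.

\section*{Restarts and acceleration}

Now let $\mu>0$. We restart Algorithm~\ref{alg:PP} in the manner of \cite{GMP,Titov}.

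\begin{algorithm}[h!]
\caption{Restarted Path Prox ({\tt Restarted PP})}
\label{alg:RPP}
\begin{algorithmic}[1]
\REQUIRE $\mu>0$, $x_0\in Q$, $R_0\geq\|x_0-x_*\|$, $0<\varepsilon<R_0^2$.
\STATE Set $i=0$.
\REPEAT
\STATE Let $N_i$ be the least admissible $N$ with $K(N,R_i)\leq\mu NR_i^2/4$.
\STATE Let $x_{i+1}$ be the output of $N_i$ steps of {\tt PP} on $Q_i=\{x\in Q:\|x-x_i\|\leq R_i\}$, started at $x_i$, with the setup of Theorem~\ref{th:main}.
\STATE Set $R_{i+1}=R_i/2$ and $i=i+1$.
\UNTIL{$R_i^2\leq\varepsilon$}
\ENSURE $x_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:restart}
Under \eqref{eq:mon}--\eqref{eq:smooth}, the output of Algorithm~\ref{alg:RPP} satisfies $\|x_i-x_*\|^2\leq\varepsilon$. For an affine operator the number of oracle calls is at most
$$
\Big\lceil\frac{4L_1\beta_2^2}{\mu}\Big\rceil\Big\lceil\frac12\log_2\frac{R_0^2}{\varepsilon}\Big\rceil .
$$
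In the general case it is at most
$$
C_r\Big(\frac{L_1\beta_2^2}{\mu}\Big\lceil\log_2\frac{R_0^2}{\varepsilon}\Big\rceil+H\log^{r-1}(2+H)\Big),\qquad H=\frac1\mu\sum_{j=2}^r\bar L_j\beta_p^{j+1}R_0^{j-1}.
$$
\end{theorem}

\begin{proof}
Since $g$ is continuous, $\langle g(x_*),w-x_*\rangle\geq0$ on $Q$. With \eqref{eq:mon} this gives $\langle g(w),w-x_*\rangle\geq\mu\|w-x_*\|^2$. Suppose $x_*\in Q_i$. By convexity of the squared norm and \eqref{eq:main},
$$
\mu\|x_{i+1}-x_*\|^2\leq\frac1{N_i}\sum_{k=1}^{N_i}\langle g(w_k),w_k-x_*\rangle\leq\frac{K(N_i,R_i)}{N_i}\leq\mu R_{i+1}^2 .
$$
So $x_*\in Q_{i+1}$, and the accuracy claim follows by induction. There are $\lceil\frac12\log_2(R_0^2/\varepsilon)\rceil$ stages, which together with \eqref{eq:Kaff} settles the affine case.

In the general case, \eqref{eq:K} gives
$$
\frac{K(N,R_i)}{\mu R_i^2}\leq\frac{L_1\beta_p^2}{\mu}+2^{-i}Hm^{r-1}.
$$
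If $N=2^m-1$ fails the test in line 3, then $N<8L_1\beta_p^2/\mu$ or $N<2^{3-i}Hm^{r-1}$. In the second case, the bound $m^{r-1}\leq C_r\sqrt N$ gives $N\leq C_rH^2$, and hence $m\leq C_r\log(2+H)$. Either $N_i=1$, or $N_i=2N+1$ for some $N$ that fails the test. Since $L_1\geq\mu$,
$$
N_i\leq CL_1\beta_p^2/\mu+C_r2^{-i}H\log^{r-1}(2+H).
$$
It remains to sum over $i$ and use (F1). \qed
\end{proof}

For gradients, the averaging scheme of \cite{Cut,Kavis} gives acceleration.

\begin{theorem}\label{th:acc}
Let $f$ be convex, let $g=\nabla f$ satisfy \eqref{eq:smooth}, and let $N$ be admissible. There is a deterministic method that makes $2N$ gradient calls and finds $z_N\in Q$ with
$$
f(z_N)-\min_Qf\leq\frac{4K(N,R)}{N(N+1)}.
$$
\end{theorem}

\begin{proof}
Put $\alpha_k=k/2$, $S_k=k(k+1)/4$, $z_0=x_0$, and
$$
y_k^t=\frac{S_{k-1}z_{k-1}+\alpha_k(w_{k-1}+t\Delta w_k)}{S_k},\qquad z_k=y_k^1 .
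$$
These points have the form required in Lemma~\ref{lem:setup}, with $\lambda_{ki}=1-S_{i-1}/S_k$ for $i<k$ and $\lambda_{kk}=t(1-S_{k-1}/S_k)$. Take the setup of that lemma for $\gamma_k=\alpha_k^2/S_k\leq1$.

Run the rule of Lemma~\ref{lem:rule} with $h_k=\alpha_kg(y_k^0)$ and $g_k=\alpha_kg(z_k)$. This is possible because $y_k^0$ is known before $w_k$. We have $g_k-h_k=\gamma_k\int_0^1Dg(y_k^t)\Delta w_k\,dt$. Hence $\Gamma\leq\Psi(w)$, and $\sum_k\langle g_k,w_k-u\rangle\leq K(N,R)$ for all $u\in Q$.

Finally, $\alpha_k(w_k-u)=S_{k-1}(z_k-z_{k-1})+\alpha_k(z_k-u)$, so convexity gives
$$
\langle g_k,w_k-u\rangle\geq S_k\big(f(z_k)-f(u)\big)-S_{k-1}\big(f(z_{k-1})-f(u)\big).
$$
Summing over $k$ proves the theorem. \qed
\end{proof}

Thus the lower bound $N^{-1-2/s}$ of \cite{GN} does not persist for sufficiently smooth functions, even though only gradients are used.

\section*{Lower bounds}

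In this section a method is deterministic and knows all the data except a linear operator $A$. A query is any pair of vectors $(x,y)$, and the answer is $(Ax,A^\top y)$.

Let $F$ be a finite-dimensional normed space and $\ell_2^n(F)$ the $\ell_2$-sum of $n$ copies of it. Consider the games $\min_{x\in P}\max_{y\in P'}\langle y,Ax\rangle$, where $P$ and $P'$ are convex compact subsets of the unit balls of $\ell_2^n(F)$ and $\ell_2^n(F^*)$. For given $n,P,P'$, take the best duality gap that a method with $N$ queries can guarantee for all operators $A$ on $\ell_2^n(F)$ of norm at most 1. Let $\err_N(F)$ be the supremum of this quantity over $n,P,P'$.

\begin{theorem}\label{th:conv}
For every $F$,
$$
\frac{\beta_2(F)}{8N}\leq\err_N(F)\leq\frac{2\beta_2(F)^2}{N}.
$$
The right inequality holds for all $N$, and the left one for all $N\geq N_0(F)$. Consequently, a Banach space is UMD if and only if $N\err_N(F)$ is bounded over all $N$ and all its finite-dimensional subspaces $F$.
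\end{theorem}

We use a resisting oracle in the spirit of \cite{Nem92}, which hides a branch of a tree. Let the root have level 1 and the leaves level $T+1$, and let every non-leaf node have $B$ children. For a leaf $\omega$, let $\omega|t$ be the node of level $t$ on its branch. Euclidean norms of vectors and operators are denoted by $|\cdot|$.

\begin{lemma}\label{lem:hide}
Let each node $\nu$ carry a subspace $\mathcal H_\nu$ of a Euclidean space $\mathcal H$. Assume that the root carries $\mathcal H$, and that the children of $\nu$ carry mutually orthogonal subspaces of $\mathcal H_\nu$. Let $A_\omega=A^0+\sum_{t=1}^TA_\omega^t$, where $|A^t_\omega|\leq C_0$, the operator $A^t_\omega$ depends only on $\omega|(t+1)$, and the ranges of $A^t_\omega$ and of its transpose lie in $\mathcal H_{\omega|t}$.

Then for every method with $N<T$ queries there are a node $\nu$ of level $N+1$ and operators $\tilde A_\omega$, one for each leaf $\omega$ below $\nu$, such that the method runs identically on all of them and
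$$
|\tilde A_\omega-A_\omega|\leq2C_0T\sqrt{2N/B}.
$$
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the orthogonal projection onto the span of the vectors in the first $\min\{k,N\}$ queries, with $\Pi_0=0$. Let $P_\nu$ be the orthogonal projection onto $\mathcal H_\nu$.

When query $k$ arrives, the node $\omega|k$ has already been chosen. The squared Frobenius norms of $P_\nu\Pi_k$ over its children $\nu$ sum to at most $\operatorname{rank}\Pi_k\leq2N$. So we can choose the child $\omega|(k+1)$ with $|P_{\omega|(k+1)}\Pi_k|^2\leq2N/B$. We answer according to
$$
\tilde A_\omega=A^0+\sum_{t=1}^T(\mathrm{Id}-\Pi_{t-1})A_\omega^t(\mathrm{Id}-\Pi_{t-1}).
$$
The terms with $t>k$ and their transposes vanish on query $k$, and the terms with $t\leq k$ are already determined. So the answer is valid for every continuation of the branch.

By the choice of the nodes and the nesting of the subspaces, both $|\Pi_{t-1}A^t_\omega|$ and $|A^t_\omega\Pi_{t-1}|$ are at most $C_0\sqrt{2N/B}$ for every $t$. This gives the estimate. \qed
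\end{proof}

\begin{proof}[of Theorem~\ref{th:conv}]
The upper bound follows from Corollary~\ref{cor} and (F1). For the lower bound we turn a large martingale transform into a game in which each player must follow the hidden branch longer than the other. Write $\beta=\beta_2(F)$ and $\phi=\beta/(2N)$. Identify $F$ and $F^*$, as vector spaces, with one Euclidean space.

\emph{Step 1: an oscillating pairing.} Choose martingale differences $d_1,\dots,d_{k_0}$ for a filtration $(\mathcal F_k)$ with trivial $\mathcal F_0$, such that $f=\sum_kd_k$ has norm 1 in $L_2(F)$ and some transform $\sum_k\eta_kd_k$ has norm at least $0.9\beta$. Let $\varphi$ be an $\mathcal F_{k_0}$-measurable unit vector of $L_2(F^*)$ that norms this transform. Then the numbers $s_k=\Ex\langle\varphi,d_k\rangle$ satisfy $\sum_k|s_k|\geq0.9\beta$. By merging neighbouring differences we may assume that all $s_k\neq0$.

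Put $n_k=\lfloor|s_k|/(2\phi)\rfloor$ and $T=2\sum_kn_k$. For large $N$, all $n_k\geq1$ and $T\geq1.8N-2k_0>N$.

Adjoin a uniform sign $\zeta$ and uniform variables $\tau_k\in\{1,\dots,n_k\}$, independent of each other and of $\mathcal F_{k_0}$. Put $f^*=\zeta\varphi$. For each $k$, list the $2n_k$ events $\{\tau_k=i,\ \zeta=\pm\operatorname{sign}s_k\}$ in the order $(1,+),(1,-),(2,+),(2,-),\dots$. Let $U_{k,j}$ be the union of the first $j$ of them.

Number the pairs $(k,j)$, $1\leq j\leq2n_k$, lexicographically by $t=1,\dots,T$. Then $t$ and $j$ have the same parity. Let $\mathcal G_0$ be trivial. Let $\mathcal G_t$ be generated by $\zeta$, all the $\tau$'s, $\mathcal F_{k-1}$, and the sets $U_{k,j}\cap S$ with $S\in\mathcal F_k$. This is a filtration, and its conditional expectations satisfy
$$
\Ex_tf=d_1+\dots+d_{k-1}+1_{U_{k,j}}d_k .
$$
Hence $\Ex\langle f^*,\Ex_tf\rangle=s_k\Ex[\zeta1_{U_{k,j}}]$. This equals $|s_k|/(2n_k)$ for odd $j$ and $0$ for even $j$. Also $\Ex_0f=0$. So for $0\leq t\leq T$,
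\begin{equation}\label{eq:osc}
\Ex\langle f^*,\Ex_tf\rangle\geq\phi\quad(t\text{ odd}),\qquad\Ex\langle f^*,\Ex_tf\rangle=0\quad(t\text{ even}).
\end{equation}

We may regard $f$ and $f^*$ as functions of independent variables $\xi_1,\dots,\xi_T$, with $\Ex_t$ the conditional expectation given $\xi_1,\dots,\xi_t$. Indeed, let $\xi_t$ choose, for each atom of $\mathcal G_{t-1}$, an atom of $\mathcal G_t$ inside it with the corresponding conditional probability.

\emph{Step 2: copies along the tree.} For each $t\leq T$ and each node $\nu$ of level $t$ or $t+1$, attach to $\nu$ an independent copy $\xi_{t,\nu}$ of $\xi_t$. On the resulting probability space, $L_2(F)$ is isometric to some $\ell_2^n(F)$, and its dual is $L_2(F^*)$. Let $\mathcal H$ be the same vector space with the Euclidean $L_2$-norm. These three norms are equivalent, with constants depending only on $F$.

Let $t'$ be the odd and $t''$ the even element of $\{t,t+1\}$. For a function $\psi$ of $\xi_1,\dots,\xi_T$ put
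$$
J'_\omega\psi=\psi\big((\xi_{t,\omega|t'})_{t\leq T}\big),\qquad J''_\omega\psi=\psi\big((\xi_{t,\omega|t''})_{t\leq T}\big).
$$
These maps are isometries in all three norms, so their transposes are contractions. Thus $A_\omega=J''_\omega J_\omega'^\top$ has norm at most 1 on $L_2(F)$.

Write $A_\omega=A^0+\sum_tA^t_\omega$, where $A^0$ is the expectation and
$$
A^t_\omega=J''_\omega(\Ex_t-\Ex_{t-1})J_\omega'^\top .
$$
This operator has Euclidean norm at most 1 and depends only on $\omega|(t+1)$.

For a node $\nu$ other than the root, let $\mathcal H_\nu$ consist of the functions with two properties. They depend only on the variables attached to $\nu$, its ancestors and its descendants. They also have zero conditional mean given the variables attached to the proper ancestors of $\nu$. These subspaces are nested, and those of siblings are orthogonal by conditional independence. A function in the range of $A_\omega^t$ or of its transpose depends only on variables along the branch $\omega$, and it has zero mean in a variable attached at level $t$ or $t+1$. So it lies in $\mathcal H_{\omega|t}$. Hence Lemma~\ref{lem:hide} applies to the operators $A_\omega/2$.

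\emph{Step 3: the game.} Let $P=\operatorname{conv}\{J'_\sigma f\}$ and $P'=\operatorname{conv}\{J''_\sigma f^*\}$, where $\sigma$ runs over all leaves. Suppose the last common node of the branches $\sigma$ and $\omega$ has level $l$. The maps $J'_\sigma$ and $J'_\omega$ share exactly the variables with $t'\leq l$, and similarly for $J''$.

It follows that $J_\omega''^\top J''_\sigma=\Ex_j$, where $j$ is the largest even number not exceeding $l$. For $\sigma\neq\omega$ we also get $J_\omega'^\top J'_\sigma=\Ex_i$, where $i$ is the largest odd number not exceeding $l$. By \eqref{eq:osc},
$$
\langle J''_\omega f^*,A_\omega J'_\sigma f\rangle\geq\phi\quad(\sigma\neq\omega),\qquad
\langle J''_\sigma f^*,A_\omega J'_\omega f\rangle=0\quad(\text{all }\sigma).
$$

Let $(\hat x,\hat y)\in P\times P'$ be the common output of the method on the operators $\tilde A_\omega$ from Lemma~\ref{lem:hide}. Write $\hat x=\sum_\sigma\pi_\sigma J'_\sigma f$ as a convex combination. There are at least $B$ leaves below $\nu$, so one of them has $\pi_\omega\leq1/B$. The responses $J''_\omega f^*$ and $J'_\omega f$ show that the duality gap for $A_\omega/2$ is at least $(1-1/B)\phi/2$.

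The number $T$ and the constants of equivalence of the norms do not depend on $B$. So for large $B$, the operator $\tilde A_\omega$ has norm at most 1 and duality gap at least $\phi/4=\beta/(8N)$. \qed
\end{proof}

Finally, we show that the affine estimate of Theorem~\ref{th:restart} is optimal up to absolute constants, over spaces with a given bound on $\beta_2$. The space below is modelled on the James tree space \cite{James}.

\begin{theorem}\label{th:sharp}
Let $b\geq1$, $\kappa\geq12b$ and $N\geq1$. There are a space $E$ with $\beta_2(E)^2\leq b$ and a ball $Q=\{\|x\|\leq R_0\}$ with the following property. For every method with $N$ queries there is a strongly monotone affine operator with $L_1/\mu\leq\kappa$ on which the output $\hat x$ satisfies
$$
\|\hat x-x_*\|^2\geq\frac{R_0^2}{100}\exp\Big(-\frac{12N}{\kappa b}\Big).
$$
\end{theorem}

\begin{proof}
\emph{The space.} Let $\mathcal H$ have an orthonormal basis $(e_\nu)$ indexed by the nodes of the tree. Let $\mathcal H_\nu$ be spanned by the vectors of $\nu$ and its descendants. For $y\in\mathbb R^T$ put $J_\omega y=\sum_{t\leq T}y_te_{\omega|t}$ and $(Uy)_t=y_t-y_{t-1}$, where $y_0=0$. Let
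$$
\mathcal E=\{y:\ b|Uy|^2+|y|^2/b\leq1\}.
$$
For $y\in\mathcal E$ we have $|y|\leq\sqrt b$, $|Uy|\leq1/\sqrt b$ and $y_t^2\leq2|Uy||y|\leq1$.

Let $E$ be $\mathcal H$ with the norm whose unit ball is the convex hull of the Euclidean unit ball and all the sets $J_\omega\mathcal E$. Then $\|x\|\leq|x|\leq\sqrt b\,\|x\|$, so $\beta_2(E)^2\leq b$.

\emph{The operator.} Put $a=\kappa/6\geq2b$ and
$$
A_\omega=aJ_\omega UJ_\omega^\top+\tfrac1bJ_\omega J_\omega^\top+(\mathrm{Id}-J_\omega J_\omega^\top),\qquad g(x)=A_\omega x-ae_{\rm root}.
$$
Write $x=J_\omega y+z$ with $J_\omega^\top z=0$. Since $\langle Uy,y\rangle\geq\frac12|Uy|^2$,
\begin{equation}\label{eq:sm}
\langle A_\omega x,x\rangle\geq b|Uy|^2+|y|^2/b+|z|^2\geq\|J_\omega y\|^2+\|z\|^2\geq\tfrac12\|x\|^2 .
\end{equation}

To bound $L_1$, it suffices to take $x$ and $x'$ in the sets that generate the unit ball. Then each of $J_\omega^\top x$ and $J_\omega^\top x'$ either lies in the Euclidean unit ball or is a truncation $\bar y=(y_1,\dots,y_l,0,\dots,0)$ of some $y\in\mathcal E$. In both cases its Euclidean norm is at most $\sqrt b$ and its entries lie in $[-1,1]$.

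For a truncation, each of $U\bar y$ and $U^\top\bar y$ is the sum of a vector of Euclidean norm at most $1/\sqrt b$ and a vector with a single entry in $[-1,1]$. Also $|U|\leq2$. So $|\langle UJ_\omega^\top x,J_\omega^\top x'\rangle|\leq2$ in all cases. The rest of $A_\omega$ has Euclidean norm at most 1. Hence $L_1\leq2a+b\leq\frac52a$, and $L_1/\mu\leq5a<\kappa$.

\emph{The error.} The zero of $g$ is $x_\omega=\sum_{t\leq T}q^te_{\omega|t}$, where $q=(1+\frac1{ab})^{-1}$. By \eqref{eq:sm} with $z=0$, we have $\|x_\omega\|^2\leq\langle A_\omega x_\omega,x_\omega\rangle=aq\leq a$. Take $R_0^2=2a$.

Lemma~\ref{lem:hide} applies with $A^0=\mathrm{Id}$ and
$$
A^t_\omega=\big((a+\tfrac1b-1)e_{\omega|t}-ae_{\omega|(t+1)}\big)e_{\omega|t}^\top,
$$
where the term with $e_{\omega|(t+1)}$ is omitted for $t=T$. Take leaves $\omega$ and $\sigma$ below different children of the node $\nu$ given by the lemma. The squared distance from the common output $\hat x$ to one of $x_\omega$, $x_\sigma$ is at least
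$$
\frac14\|x_\omega-x_\sigma\|^2\geq\frac1{2b}\sum_{t=N+2}^Tq^{2t}.
$$
We have $1-q^2\leq2/(ab)$, $q\geq e^{-1/(ab)}$ and $ab\geq2$. So, as $T\to\infty$, the right side tends to a limit that is at least
$$
\frac a4\,q^{2N+4}\geq\frac{R_0^2}{8e^2}\exp\Big(-\frac{12N}{\kappa b}\Big).
$$
Since $8e^2<100$, we can fix $T$ so that the inequality of the theorem is strict.

Now let $B\to\infty$. The operators $\tilde A_\omega$ approach $A_\omega$ uniformly, and by \eqref{eq:sm} the corresponding zeros approach $x_\omega$ uniformly. For large $B$ these zeros lie in $Q$, the ratio $L_1/\mu$ is at most $\kappa$, and the inequality still holds. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AABR} Abernethy, J., Agarwal, A., Bartlett, P.L., Rakhlin, A.: A stochastic view of optimal regret through minimax duality. In: COLT (2009)

\bibitem{AGJ} d'Aspremont, A., Guzm\'an, C., Jaggi, M.: Optimal affine invariant smooth minimization algorithms. arXiv:1301.0465

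\bibitem{BDKP} Bubeck, S., Dekel, O., Koren, T., Peres, Y.: Bandit convex optimization: $\sqrt T$ regret in one dimension. In: COLT (2015)

\bibitem{CST} Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572

\bibitem{Cut} Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. In: ICML (2019)

\bibitem{ENV} Ene, A., Nguyen, H.L., Vladu, A.: Adaptive gradient methods for constrained convex optimization and variational inequalities. In: AAAI (2021)

\bibitem{ZigZag} Foster, D.J., Rakhlin, A., Sridharan, K.: ZigZag: a new approach to adaptive online learning. In: COLT (2017)

\bibitem{GN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity \textbf{31}, 1--14 (2015)

\bibitem{HNVW} Hyt\"onen, T., van Neerven, J., Veraar, M., Weis, L.: Analysis in Banach Spaces, Volumes I and II. Springer (2016, 2017)

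\bibitem{JT} Jambulapati, A., Tian, K.: Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627

\bibitem{James} James, R.C.: A separable somewhat reflexive Banach space with nonseparable dual. Bull. Amer. Math. Soc. \textbf{80}, 738--743 (1974)

\bibitem{Kavis} Kavis, A., Levy, K.Y., Bach, F., Cevher, V.: UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. In: NeurIPS (2019)

\bibitem{Lyons} Lyons, T.J.: Differential equations driven by rough signals. Rev. Mat. Iberoamericana \textbf{14}, 215--310 (1998)

\bibitem{McC} McCarthy, C.A.: $c_p$. Israel J. Math. \textbf{5}, 249--271 (1967)

\bibitem{Nem92} Nemirovski, A.: Information-based complexity of linear operator equations. J. Complexity \textbf{8}, 153--175 (1992)

\bibitem{Nem04} Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. \textbf{15}, 229--251 (2004)

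\bibitem{RS} Rakhlin, A., Sridharan, K.: Optimization, learning, and games with predictable sequences. In: NIPS (2013)

\bibitem{Rand} Randrianantoanina, N.: Non-commutative martingale transforms. J. Funct. Anal. \textbf{194}, 181--212 (2002)

\bibitem{Sherman} Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: STOC (2017)

\bibitem{SST} Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. arXiv:1107.4080

\bibitem{GMP} Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140

\bibitem{Inex} Stonyakin, F., Tyurin, A., Gasnikov, A., et al.: Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013

\bibitem{SALS} Syrgkanis, V., Agarwal, A., Luo, H., Schapire, R.E.: Fast convergence of regularized learning in games. In: NIPS (2015)

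\bibitem{Titov} Titov, A.A.: Algorithm for solving variational inequalities with relatively strongly monotone operators. arXiv preprint (2021)

\end{thebibliography}

\end{document}
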